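\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm{i}}

\title{Sharp Rates of Regularized Policy Gradient for Linear-Quadratic Control with Entropy Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the regularized policy gradient (RPG) method of Guo, Li, and Xu for discounted linear-quadratic control (LQC) with entropy regularization and exact policy evaluation. Existing iteration bounds for RPG, and for natural policy gradient without regularization, are proportional to a distribution mismatch coefficient that grows with the effective horizon. We show that this coefficient enters only through a squared logarithm. For every regularization parameter and every stabilizing initial gain, RPG with normalized step size $\alpha$ reaches relative accuracy $\epsilon$ in $O(\alpha^{-1}(\log(1/\epsilon)+\log^2\kappa))$ iterations, where $\kappa$ bounds the mismatch and the normalized initial cost. For a scalar control and $\epsilon\le1/\kappa$, the worst-case complexity is shown to be exactly of order $\alpha^{-1}\log(1/\epsilon)+\alpha^{-1/2}\log^2\kappa$. Finally, when the gain update is multiplied by the policy covariance, the method converges quadratically after polylogarithmically many iterations.
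\end{abstract}

\section{Introduction}
In reinforcement learning (RL), each policy update requires a new policy evaluation, and evaluations are expensive. The number of updates is therefore a basic measure of efficiency. Its dependence on the effective horizon and on the amount of exploration matters most when the discount factor is close to one and the regularization is weak. Linear-quadratic control (LQC) is the standard setting for studying this dependence with continuous states and actions.

For LQC with entropy regularization, Guo, Li, and Xu \cite{GLX} introduced the regularized policy gradient (RPG) method. Their Theorem 4.2 assumes a regularization parameter $\tau\le2\sigma_{\min}(R)$ and an initial covariance $\Sigma^{(0)}\preceq I$. It reduces an initial optimality gap $\Delta_0$ to $\varepsilon$ in
\begin{equation}\label{eq:old}
\max\left\{\frac{\|S^*\|}{\mu}\cdot\frac{r_0}{\sigma_{\min}(R)},\ \frac{8r_0^3}{\tau^2\sigma_{\min}(R)}\right\}\log\frac{\Delta_0}{\varepsilon}
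\end{equation}
iterations. Here $R$ is the control cost, $r_0\ge\max\{L,2/\tau\}$, and $L$ is the largest curvature in the action of the initial state-action value function. The mismatch coefficient $\|S^*\|/\mu$ compares the optimal discounted state correlation with the initial one. With nonzero noise it grows at least like $1/(1-\gamma)$, where $\gamma$ is the discount factor. The second term in \eqref{eq:old} grows at least like $\tau^{-5}$.

\paragraph{Our work}
Let $m\ge\sigma_{\min}(R)$ be the smallest curvature in the action at the optimum. Let $\kappa$ be the larger of the mismatch coefficient and the normalized initial cost, and let $\Delta$ be $\Delta_0$ plus an explicit entropy term; see \eqref{eq:constants}. We prove three results.
\begin{enumerate}
\item For every $\tau>0$ and every stabilizing initial gain, RPG with constant step sizes and an explicit initial covariance needs
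\begin{equation}\label{eq:new}
O\left(\frac Lm\left(\log\frac{\Delta}{\varepsilon}+\log^2\kappa\right)\right)
\end{equation}
iterations (Theorem \ref{thm:main}). The implied constant is universal. Up to the term $\log^2\kappa$, this is the complexity of gradient descent on a static quadratic with condition number $L/m$. Arbitrary initial covariances and the step sizes of \cite{GLX} are also covered.
\item For a scalar control, we determine the worst-case complexity up to universal constants, jointly in the step size, $\kappa$, and the accuracy (Theorem \ref{thm:sharp}). In particular, a squared logarithm of $\kappa$ cannot be avoided.
\item Multiplying the gain update by the covariance removes the factor $L/m$. With $k$ controls, the resulting gradient method needs $O(\log\kappa\log(k\kappa))+\log_2\log(\Delta/\varepsilon)$ iterations (Theorem \ref{thm:fisher}).
\end{enumerate}
The proofs do not use gradient dominance. They track the entropy lost by the greedy Gaussian policy relative to the optimal one. In the frequency domain this loss is the gap in Jensen's inequality for a spectral density, and a gradient step contracts it at a rate that depends only logarithmically on $\kappa$ (Lemma \ref{lem:entropy}).

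\paragraph{Related works of policy gradient methods in LQC}
The gain update of RPG is the natural policy gradient update of Fazel, Ge, Kakade, and Mesbahi \cite{FGKM}, whose bound has the form of the first term in \eqref{eq:old}; see also \cite{BMFM} and the survey \cite{CC}. Their Gauss--Newton method with unit step is Hewer's policy iteration, which converges quadratically near the optimum \cite{Hewer}. It is also the gain update of the iterative policy optimization method of \cite{GLX}, for which Theorems 5.1 and 5.3 there give the global bound $(\|S^*\|/\mu)\log(\Delta_0/\varepsilon)$ and a local order of $3/2$. Since the gain iterates of RPG do not depend on $\tau$, our bound on them (Lemma \ref{lem:gain}) applies to unregularized natural policy gradient as well.

\paragraph{Related works of entropy regularization}
For finite Markov decision processes, Cen et al.\ \cite{Cen} obtained linear rates free of distribution mismatch, with iteration bounds polynomial in $1/(1-\gamma)$. Two recent works are closest to our setting. Zhu, Gao, and Li \cite{ZGL} study a Wasserstein gradient flow whose gain direction is that of RPG. They prove a decay exponent $4\mu\sigma_{\min}(R)/\|S^*\|$, which stays positive as $\tau\to0$. Bhole et al.\ \cite{Bhole} study a KL-regularized policy iteration in which the policy covariance preconditions the gain, and prove a matrix descent inequality for such steps. Both rates are inversely proportional to the mismatch coefficient.

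\paragraph{Related works of spectral factorization}
The identities in Lemma \ref{lem:freq} are of the classical return-difference type \cite{Kalman}. The observation that a Newton step multiplies a spectral factor by a function with positive real part goes back to Wilson \cite{Wilson}; see \cite{SK} for the links between spectral factorization and Riccati equations. The covariance update in Section \ref{sec:fisher} is Schulz's iteration for a matrix inverse \cite{Schulz}, and running that iteration alongside a Newton-type step is an idea of Ulm \cite{Ulm}. Our contribution is the global iteration bounds.

\paragraph{Notations and organization}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $X^\dagger$ for the conjugate transpose, and $x_+=\max\{x,0\}$. Scalar functions of matrices act on eigenvalues. For a function $f$ on the unit circle, $\av f$ is its mean and $\|f\|_\infty$ is the supremum of $\|f\|$. The disk is the closed unit disk. The letter $c$ denotes positive universal constants, which we do not optimize.

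Section \ref{sec:problem} recalls the problem, and Section \ref{sec:analysis} develops the frequency-domain estimates. Section \ref{sec:rpg} gives the upper and lower bounds for RPG, and Section \ref{sec:fisher} treats the preconditioned method. The lemmas are proved in Section \ref{sec:proofs}.

\section{Regularized LQC Problem and Solution}\label{sec:problem}
\subsection{Problem Formulation}
The state $x_t\in\mathbb R^n$ and the control $u_t\in\mathbb R^k$ satisfy $x_{t+1}=Ax_t+Bu_t+w_t$. The noises $w_t$ are i.i.d.\ and independent of the past, with mean zero and covariance $W$. Given $Q\succeq0$, $R\succ0$, $\gamma\in(0,1)$, and $\tau>0$, the cost of the Gaussian policy $\pi(\cdot|x)=\mathcal N(-Kx,\Sigma)$ is
\[
C(K,\Sigma)=\mathbb E\sum_{t\ge0}\gamma^t\left(x_t^\top Qx_t+u_t^\top Ru_t+\tau\log\pi(u_t|x_t)\right).
\]
Put $A_K=\sqrt\gamma(A-BK)$ and $\bar B=\sqrt\gamma B$. A gain $K$ is \emph{admissible}, or stabilizing, if $A_K$ has spectral radius less than one. For such $K$, define
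\[
P_K=Q+K^\top RK+A_K^\top P_KA_K,\qquad H_K=R+\bar B^\top P_K\bar B,\qquad E_K=RK-\bar B^\top P_KA_K,
\]
and $S_{K,\Sigma}=\mathbb E\sum_t\gamma^tx_tx_t^\top$. We also use
\[
Z=\frac2\tau\Sigma,\qquad \bar\tau=\frac{\tau}{2(1-\gamma)},\qquad X_0=\mathbb E[x_0x_0^\top]+\frac{\gamma}{1-\gamma}W.
\]
For admissible $K$ and $\Sigma\succ0$, it is shown in \cite[Section 3]{GLX} that
\begin{equation}\label{eq:cost}
C(K,\Sigma)=\Tr(P_KX_0)+\bar\tau\left(\Tr(ZH_K)-k-\log((2\pi)^k\det\Sigma)\right),
\end{equation}
with $\nabla_KC=2E_KS_{K,\Sigma}$ and $\nabla_\Sigma C=(H_K-Z^{-1})/(1-\gamma)$.

\subsection{Optimal Policy and Optimality Gap}
We assume throughout that $\mu:=\sigma_{\min}(\mathbb E[x_0x_0^\top])>0$ and that some admissible $K^*$ satisfies $E_{K^*}=0$. The latter says that the Riccati equation has a stabilizing solution. It is weaker than the condition $\|A_{K^*}\|<1$ imposed in \cite{GLX}. Write $A_*,P_*,H_*$ for the matrices at $K^*$. The optimal policy has gain $K^*$ and covariance $\Sigma^*=\frac\tau2H_*^{-1}$ \cite[Theorem 2.1]{GLX}. Its cost is denoted by $C^*$, and its state correlation $S^*$ solves
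\begin{equation}\label{eq:Sstar}
S^*=X_0+\bar\tau\bar BH_*^{-1}\bar B^\top+A_*S^*A_*^\top .
\end{equation}
Subtracting the Lyapunov equations of two admissible gains $K$ and $K'=K+\Xi$ gives the standard identity
\begin{equation}\label{eq:diff}
P_{K'}-P_K=\sum_{j\ge0}(A_{K'}^j)^\top\left(\Xi^\top E_K+E_K^\top\Xi+\Xi^\top H_K\Xi\right)A_{K'}^j .
\end{equation}
In particular, $Y_K:=P_K-P_*\succeq0$. Define
\[
\Phi_K=\log\det H_K-\log\det H_*\ge0,\qquad \varphi(x)=x-1-\log x .
\]
Thus $\Phi_K/2$ is the entropy lost when $\Sigma^*$ is replaced by the greedy covariance $\frac\tau2H_K^{-1}$. By \eqref{eq:cost},
\begin{equation}\label{eq:gapid}
C(K,\Sigma)-C^*=\Tr(Y_KX_0)+\bar\tau\Phi_K+\bar\tau\Tr\varphi(ZH_K).
\end{equation}
Since $\Phi_K\le\Tr(H_*^{-1}\bar B^\top Y_K\bar B)$, equation \eqref{eq:Sstar} yields
\begin{equation}\label{eq:gap}
\mu\Tr Y_K\le C(K,\Sigma)-C^*\le\|S^*\|\Tr Y_K+\bar\tau\Tr\varphi(ZH_K).
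\end{equation}

Fix an admissible $K^{(0)}$ and $\Sigma^{(0)}\succ0$. The constants in our bounds are
\begin{equation}\label{eq:constants}
\begin{gathered}
m=\sigma_{\min}(H_*),\qquad L=\|H_{K^{(0)}}\|,\qquad \Delta=C(K^{(0)},\Sigma^{(0)})-C^*+\bar\tau k,\\
\kappa=\max\left\{3,\ \frac{\|S^*\|}{\mu},\ \frac{\|R\|+\gamma\|B\|^2\Tr P_{K^{(0)}}}{m}\right\}.
\end{gathered}
\end{equation}
Let $\Omega$ be the set of admissible $K$ with $P_K\preceq P_{K^{(0)}}$. On $\Omega$ we have $mI\preceq H_*\preceq H_K\preceq LI\preceq\kappa mI$.

\section{Analysis of Value Function and Policy Gradient}\label{sec:analysis}
This section analyzes one step $K'=K-ME_K$ with a symmetric matrix $M$. We measure controls in the metric of $H_*$ and set
\[
D_K=H_*^{1/2}(K-K^*),\quad \hat B=\bar BH_*^{-1/2},\quad \hat H_K=H_*^{-1/2}H_KH_*^{-1/2},\quad \hat E_K=H_*^{-1/2}E_K .
\]
With $\hat M=H_*^{1/2}MH_*^{1/2}$, the step reads $D_{K'}=D_K-\hat M\hat E_K$. We have $A_K=A_*-\hat BD_K$. From $E_{K^*}=0$ and \eqref{eq:diff},
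\begin{equation}\label{eq:normal}
Y_K=\sum_{j\ge0}(A_K^j)^\top D_K^\top D_KA_K^j,\qquad \hat H_K=I+\hat B^\top Y_K\hat B,\qquad \hat E_K=D_K-\hat B^\top Y_KA_K .
\end{equation}
Put $\chi_K=\|\hat B\|^2\Tr Y_K$. For $K\in\Omega$,
\begin{equation}\label{eq:chi}
I\preceq\hat H_K\preceq\kappa I,\qquad \Phi_K\le\Tr(\hat H_K-I)\le\chi_K\le\kappa .
\end{equation}

\paragraph{Frequency representation}
For admissible $K$ and $z$ in the disk, let
\[
F_K(z)=I+zD_K(I-zA_*)^{-1}\hat B,\qquad U_K(z)=-z\hat E_K(I-zA_K)^{-1}\hat B .
\]

\begin{lemma}[Spectral density]\label{lem:freq}
Let $K$ be admissible. Then $F_K$ is invertible on the disk. On the circle, $V_K:=(F_K^{-1})^\dagger F_K^{-1}$ satisfies
\[
V_K=\hat H_K+U_K+U_K^\dagger,\qquad \av{V_K}=\hat H_K,\qquad \av{\log\det V_K}=0 .
\]
Moreover, $U_K+U_K^\dagger\succeq-\hat H_K$ on the disk.
\end{lemma}

\begin{lemma}[One-step update]\label{lem:step}
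Let $K\in\Omega$, $0\prec M\preceq H_K^{-1}$, and $K'=K-ME_K$. Then $K'\in\Omega$, $P_{K'}\preceq P_K$, and $F_{K'}=(I+\hat MU_K)F_K$. If $k=1$, then on the circle
\begin{equation}\label{eq:scalar}
|F_{K'}|^2=\hat M+\left(1-\hat M\hat H_K+\hat M^2|U_K|^2\right)|F_K|^2 .
\end{equation}
\end{lemma}

\paragraph{From entropy to gain}
The next lemma shows that when $\Phi_K$ is small, the update direction $\hat E_K$ is close to the error $D_K$. Define
\[
\|D\|_\circ^2=\sum_{j\ge0}\|DA_*^j\|_F^2,\qquad \omega_K=\sum_{j\ge0}\|D_KA_*^j\hat B\| .
\]

\begin{lemma}[Linearization]\label{lem:local}
For $K\in\Omega$,
\[
\|F_K\|_\infty\le\kappa^3,\qquad \|D_K\|_\circ^2\le\kappa\Tr Y_K,\qquad \omega_K\le\min\left\{2\kappa^{3/2}\|\hat B\|\|D_K\|,\ \kappa^5\Phi_K^{1/4}\right\}.
\]
If $\omega_K\le1/4$, then $\Tr Y_K\le2\|D_K\|_\circ^2$ and $\|\hat E_K-D_K\|_\circ\le4\omega_K\|D_K\|_\circ$.
\end{lemma}

\paragraph{Entropy contraction}
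The following estimate takes the place of gradient dominance.

\begin{lemma}[Contraction of $\Phi$]\label{lem:entropy}
In the setting of Lemma \ref{lem:step}, let $\delta=\Phi_K-\Phi_{K'}$ and $v=\hat H_K^{-1/2}V_{K'}\hat H_K^{-1/2}$.

(a) If $M\succeq aH_K^{-1}$ with $a>0$, then
\begin{equation}\label{eq:variance}
\Phi_K\le\delta+\av{\Tr\varphi(v)},\qquad \av{\|v-I\|_F^2}\le\frac{4\delta}{a},
\end{equation}
and
\begin{equation}\label{eq:contract}
\Phi_{K'}\le\left(1-\frac{a}{31\log\kappa}\right)\Phi_K .
\end{equation}

(b) In all cases, $\Phi_K\le16\left(\delta+\Tr(I-MH_K)\right)\log\kappa$.
\end{lemma}

\section{Regularized Policy Gradient Method}\label{sec:rpg}
The RPG method of \cite{GLX} is
\[
K^{(t+1)}=K^{(t)}-\eta_1\nabla_KC\cdot S_{K^{(t)},\Sigma^{(t)}}^{-1},\qquad \Sigma^{(t+1)}=\Sigma^{(t)}-\eta_{2,t}\,\Sigma^{(t)}\,\nabla_\Sigma C\,\Sigma^{(t)},
\]
where we allow the second step size to vary. A subscript $t$ on a derived quantity indicates its value at $(K^{(t)},\Sigma^{(t)})$. Define the normalized step sizes $\alpha=2\eta_1m$ and $\beta_t=\bar\tau\eta_{2,t}$. The update becomes
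\begin{equation}\tag{RPG}\label{RPG}
K^{(t+1)}=K^{(t)}-2\eta_1E_t,\qquad Z_{t+1}=Z_t+\beta_t(Z_t-Z_tH_tZ_t).
\end{equation}
We consider the \emph{constant} schedule $\beta_t=\beta_0$ and the \emph{warm-up} schedule $\beta_{t+1}=2\beta_t/(1+\beta_t)$. The limit $\bar\beta=\lim_t\beta_t$ equals $\beta_0$ in the first case and $1$ in the second.

\subsection{Global Linear Convergence}
\begin{theorem}[Global convergence of \eqref{RPG}]\label{thm:main}
Let $\tau>0$, let $K^{(0)}$ be admissible, and let $\Sigma^{(0)}\succ0$. Take $0<\eta_1\le1/(2L)$ and $\beta_0\in(0,1]$ with $\beta_0Z_0\preceq H_0^{-1}$, and use either schedule. Define
\[
\theta=\max\left\{1-\alpha,\frac1{1+\bar\beta}\right\},\qquad \nu=\max\left\{\frac2{\beta_0},\frac1{\lambda_{\min}(Z_0H_0)}\right\},
\]
and let $\Lambda=\log^2\kappa$ if $k\ge2$ and $\Lambda=\log\kappa+\sqrt\alpha\log^2\kappa$ if $k=1$. Then every $K^{(t)}$ is admissible, every $\Sigma^{(t)}$ is positive definite, and
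\begin{equation}\label{eq:main}
C(K^{(t)},\Sigma^{(t)})-C^*\le\nu^6e^{c\Lambda}\,\theta^{2t}\,\Delta\qquad\text{for all }t\ge0 .
\end{equation}
In particular, $C(K^{(N)},\Sigma^{(N)})-C^*\le\varepsilon$ whenever
\[
N\ge\max\left\{\frac1{2\alpha},\frac1{\bar\beta}\right\}\left(\log\frac\Delta\varepsilon+6\log\nu+c\Lambda\right).
\]
\end{theorem}

\begin{remark}[Choice of parameters]
Take $\eta_1=1/(2L)$, $\eta_2=2(1-\gamma)/\tau$, and $\Sigma^{(0)}=\frac{\tau}{2L}I$. Then $\alpha=m/L$, $\beta_t=1$, and $\nu\le\kappa$, which gives \eqref{eq:new}. If instead $\Sigma^{(0)}$ is held fixed as $\tau\to0$, then $\kappa$ and $\Delta$ stay bounded and one can take $\nu=O(1/\tau)$. The dependence $\tau^{-5}$ in \eqref{eq:old} becomes $\tau^{-1}\log(1/\tau)$ with constant steps, and $\log(1/\tau)$ with warm-up.
\end{remark}

\begin{remark}[Comparison with \eqref{eq:old}]
The step sizes of \cite{GLX} correspond to $\alpha=m/r_0$ and $\beta_t=\tau^2/(4r_0^2)$. Under the hypotheses made there they are allowed in Theorem \ref{thm:main}, and the factor multiplying the logarithms becomes $\max\{r_0/(2m),4r_0^2/\tau^2\}$. The rate $(1-\alpha)^2$ is the one suggested by linearizing at $K^*$. The substance of the theorem is the bound on the transient. Because of the additive term $\Lambda$, gradient dominance may still give a smaller bound, by logarithmic factors, when the mismatch is small and the required accuracy is low.
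\end{remark}

The proof uses three lemmas, each stated under the hypotheses of Theorem \ref{thm:main}. The first bounds the time until $\Phi_t$ is small. The second converts this into a rate for the gain, and the third shows that the covariance follows the gain.

\begin{lemma}[Length of the transient]\label{lem:burn}
All $K^{(t)}$ lie in $\Omega$, and $P_{t+1}\preceq P_t$. There is $t_0\le c\Lambda/\alpha$ with $\Phi_{t_0}\le\kappa^{-52}$.
\end{lemma}

\begin{lemma}[Convergence of the gain]\label{lem:gain}
Let $\Gamma=6\kappa e^{4\alpha t_0}$. Then $\Tr Y_t\le\Gamma\max\{1-\alpha,1/2\}^{2t}\Tr Y_0$ for all $t\ge0$.
\end{lemma}

\begin{lemma}[Update of the covariance]\label{lem:cov}
We have $Z_t\succ0$ for all $t$. Let $q_t\ge0$ be the least number such that the eigenvalues of $Z_tH_t$ lie in $[(1+q_t)^{-1},1+q_t]$. Then $1+q_t\le\nu\kappa$ and
\[
q_{t+1}\le\frac{q_t}{1+\beta_t}+\nu\kappa\chi_t .
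\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\rho=1/(1+\bar\beta)$, so that $1/2\le\rho\le\theta$. Under either schedule $(1+\beta_j)^{-1}=\rho\beta_{j+1}/\beta_j$, and hence $\prod_{j=i}^{t-1}(1+\beta_j)^{-1}\le\nu\rho^{t-i}$. Lemma \ref{lem:gain} and \eqref{eq:chi} give $\chi_t\le\kappa\Gamma\theta^{2t}$. By Lemma \ref{lem:cov},
\[
q_t\le\nu^2\kappa\rho^t+\nu^2\kappa^2\Gamma\,\theta^{t-1}\sum_{i=0}^{t-1}(\rho/\theta)^{t-1-i}\theta^i .
\]
Both $\rho/\theta$ and $\theta$ are at most $1$, and one of them is at most $\sqrt\rho$. The sum is therefore at most $1/(1-\sqrt\rho)\le2/(1-\rho)\le2\nu$. Thus $q_t\le5\nu^3\kappa^2\Gamma\theta^t$.

On $[(1+q)^{-1},1+q]$ we have $\varphi\le q^2/2$. Both inequalities in \eqref{eq:gap} now give
\[
C(K^{(t)},\Sigma^{(t)})-C^*\le\kappa\Gamma\theta^{2t}\mu\Tr Y_0+\tfrac12\bar\tau kq_t^2\le13\nu^6\kappa^4\Gamma^2\theta^{2t}\Delta .
\]
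By Lemma \ref{lem:burn}, $13\kappa^4\Gamma^2\le e^{c\Lambda}$, which proves \eqref{eq:main}. The bound on $N$ follows from $\theta^2\le\exp(-\min\{2\alpha,\bar\beta\})$.
\end{proof}

\subsection{Sharpness}
Consider all problems and admissible initial gains with $k=1$, $\kappa\le\bar\kappa$, and $L/m\le1/\alpha$, in any state dimension. Run \eqref{RPG} with $2\eta_1m=\alpha$, $Z_0=H_0^{-1}$, and $\beta_t=1$. Let $N^*(\alpha,\bar\kappa,\epsilon)$ be the supremum, over these instances, of the first time at which the optimality gap is at most $\epsilon\Delta$.

\begin{theorem}[Worst-case complexity of \eqref{RPG}]\label{thm:sharp}
There is a universal $\kappa_0$ such that, for all $0<\alpha\le1/2$, $\bar\kappa\ge\kappa_0$, and $0<\epsilon\le1/\bar\kappa$,
\[
N^*(\alpha,\bar\kappa,\epsilon)\asymp\frac1\alpha\log\frac1\epsilon+\frac{\log^2\bar\kappa}{\sqrt\alpha},
\]
where $\asymp$ means equality up to universal constant factors.
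\end{theorem}

When $k=1$, the function $F_K$ has no zero in the disk and $F_K(0)=1$. Let $\arg F_K$ be its continuous argument on the disk that vanishes at $0$. The lower bound starts from a gain with a large argument and shows that RPG removes this argument slowly.

\begin{lemma}[Initial gain with large argument]\label{lem:hard}
For every sufficiently large integer $r$, there are a problem with $k=1$ and $H_*=1$ and an admissible gain $K^{(0)}$ with the following properties, where $Z_0=H_0^{-1}$.

(a) $\kappa\le e^{16r}$, $H_0\le2$, $|F_0(\ii)|^2\ge1/2$, and $\arg F_0(\ii)\ge r^2/4+1$.

(b) If $K$ is admissible and $C(K,\Sigma)-C^*\le e^{-20r}\Delta$, then $|F_K-1|\le1/2$ on the disk.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The upper bound is Theorem \ref{thm:main} with $\nu=2$ and $\bar\beta=1$.

For the lower bound, first take $n=1$, $A=B=W=0$, and $Q=R=\mathbb E[x_0^2]=\bar\tau=K^{(0)}=1$. Then $\kappa=3$, $\Delta=2$, and the gap at time $t$ is $(1-\alpha)^{2t}$. Hence $N^*\ge(4\alpha)^{-1}\log(1/(2\epsilon))$. In particular, $N^*\ge1/\alpha$ when $\kappa_0$ is large.

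Next take the instance of Lemma \ref{lem:hard} with $r=\lfloor(\log\bar\kappa)/20\rfloor$. By Lemmas \ref{lem:freq} and \ref{lem:step}, on the disk,
\[
F_{t+1}=(1+\alpha U_t)F_t,\qquad \operatorname{Re}(1+\alpha U_t)\ge1-\alpha H_t/2\ge1-\alpha\ge e^{-2\alpha}.
\]
Let $\phi_t\in(-\pi/2,\pi/2)$ be the argument of $1+\alpha U_t(\ii)$. Since $-\log\cos\phi\ge\phi^2/2$,
\[
\arg F_{t+1}(\ii)-\arg F_t(\ii)=\phi_t,\qquad \log|F_{t+1}(\ii)|-\log|F_t(\ii)|\ge\tfrac12\phi_t^2-2\alpha .
\]
Let $N\le N^*$ be the first time at which the gap is at most $\epsilon\Delta$. Lemma \ref{lem:hard} gives $|\sum_{t<N}\phi_t|\ge r^2/4$ and $\log|F_N(\ii)/F_0(\ii)|\le1$. By the Cauchy--Schwarz inequality,
\[
\frac{r^4}{32N^*}\le\frac12\sum_{t<N}\phi_t^2\le2\alpha N+1\le3\alpha N^* .
\]
Thus $N^*\ge r^2/(10\sqrt\alpha)$. Averaging the two lower bounds completes the proof.
\end{proof}

\begin{remark}
The first instance shows that the rate $(1-\alpha)^2$ in \eqref{eq:main} is optimal. In either instance, one may append a second control that does not act on the state, has cost weight $1/\alpha$, and has zero initial gain. This leaves the gaps unchanged, adds at most $1/\alpha$ to $\kappa$, and makes $\eta_1=1/(2L)$. The slow convergence therefore also occurs at the largest step size allowed. For $k\ge2$ and $\epsilon\le1/\kappa$, our upper bound can exceed the order in Theorem \ref{thm:sharp} by a factor $O(\min\{\log\kappa,\alpha^{-1/2}\})$. We do not know whether this factor can be removed.
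\end{remark}

\section{Covariance-Preconditioned Policy Gradient Method}\label{sec:fisher}
Along \eqref{RPG}, the matrix $Z_t$ converges to $H_*^{-1}$. It is therefore a natural preconditioner for the gain, which leads to
\begin{equation}\tag{PRPG}\label{PRPG}
K^{(t+1)}=K^{(t)}-Z_tE_t,\qquad Z_{t+1}=2Z_t-Z_tH_tZ_t .
\end{equation}
The discounted Fisher metric of the Gaussian family is
\[
\Tr(\dot K^\top\Sigma^{-1}\dot KS_{K,\Sigma})+\frac{1}{2(1-\gamma)}\Tr\big((\Sigma^{-1}\dot\Sigma)^2\big),
\]
so \eqref{PRPG} is the natural gradient method \cite{Kakade} in $(K,\Sigma)$ with step size $1/\tau$. It does not invert $H_t$. The corresponding continuous-time gain direction is discussed in \cite{ZGL}.

\begin{theorem}[Global and quadratic convergence of \eqref{PRPG}]\label{thm:fisher}
Let $\tau>0$, let $K^{(0)}$ be admissible, and let $\Sigma^{(0)}=\frac\tau{2L}I$. For $0<\varepsilon\le\Delta/e$, the iterates of \eqref{PRPG} satisfy $C(K^{(N)},\Sigma^{(N)})-C^*\le\varepsilon$ whenever
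\[
N\ge c\log\kappa\,\log(k\kappa)+\log_2\log\frac\Delta\varepsilon .
\]
\end{theorem}

\begin{proof}
For $x\in(0,1]$ we have $x\le x(2-x)\le1$. Induction with Lemma \ref{lem:step} therefore gives $K^{(t)}\in\Omega$ and $I/L\preceq Z_t\preceq Z_{t+1}\preceq H_t^{-1}\preceq H_{t+1}^{-1}$. So the eigenvalues of $Z_tH_t$ lie in $[1/\kappa,1]$. Put $\hat Z_t=H_*^{1/2}Z_tH_*^{1/2}\preceq I$ and
\[
\delta_t=\Phi_t-\Phi_{t+1},\qquad \vartheta_t=\Tr(I-Z_tH_t),\qquad \Psi_t=\Phi_t-\log\det\hat Z_t=2\Phi_t-\log\det(Z_tH_t).
\]
Lemma \ref{lem:entropy}(b) and the bound $-\log x\le(1+\log\kappa)(1-x)$ on $[1/\kappa,1]$ give $\Psi_t\le34(\delta_t+\vartheta_t)\log\kappa$. On the other hand,
\[
\Psi_t-\Psi_{t+1}=\delta_t+\log\det(2I-Z_tH_t)\ge(\delta_t+\vartheta_t)\log2 .
\]
Hence $\Psi_{t+1}\le(1-1/(50\log\kappa))\Psi_t$. Since $\Psi_0\le2k\log\kappa$, there is $t_1\le c\log\kappa\log(k\kappa)$ with $\Psi_t\le\kappa^{-32}$ for all $t\ge t_1$.

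Let $t\ge t_1$ and $\zeta_t=\|I-\hat Z_t\|$. Then $\zeta_t\le\Psi_t$, and Lemma \ref{lem:local} gives $\omega_t\le\kappa^{-3}$. From $D_{t+1}=(I-\hat Z_t)D_t-\hat Z_t(\hat E_t-D_t)$ we obtain
\begin{equation}\label{eq:half}
\|D_{t+1}\|_\circ\le(\zeta_t+4\omega_t)\|D_t\|_\circ\le\tfrac12\|D_t\|_\circ .
\end{equation}
Define $y_t=2\kappa^2\|D_t\|_\circ/\sqrt{\Tr Y_0}$, with $y_t=0$ if $K^{(0)}=K^*$. Lemma \ref{lem:local} and $\|\hat B\|^2\Tr Y_0\le\kappa$ imply
\[
y_t\le2\kappa^{5/2},\qquad \omega_t\le y_t,\qquad \kappa\Tr Y_t\le y_t^2\Tr Y_0,\qquad \chi_t\le y_t^2 .
\]
Since $I-\hat Z_{t+1}=(I-\hat Z_t)^2+\hat Z_t(\hat H_t-I)\hat Z_t$, we get $\zeta_{t+1}\le\zeta_t^2+y_t^2$. Also $y_{t+1}\le(\zeta_t+4y_t)y_t$ by \eqref{eq:half}. Thus $s_t=\zeta_t+5y_t$ satisfies $s_{t+1}\le s_t^2$. By \eqref{eq:half}, $s_{t_2}\le1/e$ for some $t_2\le t_1+c\log\kappa$.

Finally, the eigenvalues of $Z_tH_t$ lie in $[1-\zeta_t,1]$, where $\varphi\le\zeta_t^2$. For $t\ge t_2$, \eqref{eq:gap} therefore bounds the gap by $s_t^2\Delta\le\exp(-2^{t-t_2+1})\Delta$.
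\end{proof}

\section{Detailed Proofs}\label{sec:proofs}
\subsection{Proofs in Section \ref{sec:analysis}}
We omit the subscript $K$ where possible, and write $\mathcal R_K=(I-zA_K)^{-1}$ and $\mathcal R_*=(I-zA_*)^{-1}$. The resolvent identity $\mathcal R_*-\mathcal R_K=z\mathcal R_*\hat BD\mathcal R_K=z\mathcal R_K\hat BD\mathcal R_*$ gives, on the disk,
\begin{equation}\label{eq:res}
F^{-1}=I-zD\mathcal R_K\hat B,\qquad \mathcal R_*\hat B=\mathcal R_K\hat BF,\qquad D\mathcal R_K=F^{-1}D\mathcal R_* .
\end{equation}
By the last identity, \eqref{eq:normal}, and Parseval's theorem, every admissible $K$ satisfies
\begin{equation}\label{eq:parseval}
\Tr Y=\av{\|D\mathcal R_K\|_F^2}\le\|F^{-1}\|_\infty^2\|D\|_\circ^2 .
\end{equation}

\subsubsection{Proof of Lemma \ref{lem:freq}}
By \eqref{eq:res}, $F^{-1}=I-\sum_{j\ge1}z^jDA_K^{j-1}\hat B$. Let $V_{[l]}$ be the coefficient of $z^l$ in the Fourier series of $V$. Multiplying the series and using \eqref{eq:normal} gives $V_{[0]}=I+\hat B^\top Y\hat B=\hat H$ and
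\begin{equation}\label{eq:fourier}
V_{[l]}=-DA_K^{l-1}\hat B+\hat B^\top YA_K^l\hat B=-\hat EA_K^{l-1}\hat B\qquad(l\ge1).
\end{equation}
Since $V$ is Hermitian, the first two identities follow. The function $\log|\det F|$ is harmonic near the disk and vanishes at $0$, so $\av{\log\det V}=0$. Finally, $\hat H+U+U^\dagger$ is harmonic and positive definite on the circle, hence positive definite on the disk. \qed

\subsubsection{Proof of Lemma \ref{lem:step}}
Since $A_{K'}=A_K+\hat B\hat M\hat E$, Sylvester's determinant identity gives
\[
\det(I-zA_{K'})=\det(I-zA_K)\det(I+\hat MU(z)).
\]
By Lemma \ref{lem:freq}, the Hermitian part of $\hat M^{-1}+U$ is at least $\hat M^{-1}-\hat H/2\succ0$ on the disk. The right-hand side thus has no zero there, and $K'$ is admissible. In \eqref{eq:diff} the middle factor equals $-E_K^\top(2M-MH_KM)E_K\preceq0$, so $P_{K'}\preceq P_K$. By \eqref{eq:res},
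\[
F_{K'}=F-z\hat M\hat E\mathcal R_*\hat B=(I+\hat MU)F .
\]
For $k=1$, expanding $|1+\hat MU|^2$ and using $2\operatorname{Re}U=|F|^{-2}-\hat H$ gives \eqref{eq:scalar}. \qed

\subsubsection{Proof of Lemma \ref{lem:local}}
By \eqref{eq:Sstar}, $\mu I+A_*S^*A_*^\top\preceq S^*\preceq\kappa\mu I$. Hence $\sum_jA_*^j(A_*^j)^\top\preceq\kappa I$, and so $\|D\|_\circ^2\le\kappa\|D\|_F^2\le\kappa\Tr Y$. Also $A_*S^*A_*^\top\preceq(1-1/\kappa)S^*$, which gives $\|A_*^j\|^2\le\kappa(1-1/\kappa)^j$. As $\|\hat B\|^2\|D\|^2\le\chi\le\kappa$,
\begin{equation}\label{eq:coef}
\|DA_*^j\hat B\|\le\sqrt\kappa\,\|\hat B\|\|D\|(1-1/\kappa)^{j/2}\le\kappa(1-1/\kappa)^{j/2}.
\end{equation}
Summing yields $\omega\le2\kappa^{3/2}\|\hat B\|\|D\|\le2\kappa^2$. Thus $\|F\|_\infty\le1+2\kappa^2\le\kappa^3$.

Next, $\av{\|F^{-1}-I\|_F^2}=\Tr(\hat H-I)\le\kappa\Phi$, because $x-1\le\kappa\log x$ on $[1,\kappa]$. The matrices $DA_*^j\hat B$ are the Taylor coefficients of $F-I=F(I-F^{-1})$, so each has norm at most $\kappa^{7/2}\Phi^{1/2}$. Taking the geometric mean with \eqref{eq:coef} and summing gives $\omega\le4\kappa^{13/4}\Phi^{1/4}\le\kappa^5\Phi^{1/4}$.

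Now let $\omega\le1/4$. Then $\|F^{-1}\|_\infty\le4/3$, and \eqref{eq:parseval} gives $\Tr Y\le2\|D\|_\circ^2$. By \eqref{eq:normal}, $Y-A_K^\top YA_*=\hat E^\top D$, so $Y=\sum_j(\hat EA_K^j)^\top DA_*^j$. Together with \eqref{eq:fourier}, this gives
\[
\hat E=\hat HD-\hat B^\top YA_*=\sum_{l\ge0}V_{[l]}^\top DA_*^l .
\]
The sum of the norms of the Fourier coefficients is a submultiplicative norm, and its value at $F-I$ is $\omega$. By the Neumann series, its value at $V-I$ is at most $(1-\omega)^{-2}-1\le4\omega$. Since $\|DA_*^l\|_\circ\le\|D\|_\circ$, we conclude that $\|\hat E-D\|_\circ\le4\omega\|D\|_\circ$. \qed

\subsubsection{Proof of Lemma \ref{lem:entropy}}
For $\ell\ge0$ and $x\ge e^{-\ell}$,
\begin{equation}\label{eq:elem}
\varphi(x)\le(\ell+\tfrac12)(x-1)^2,\qquad -\log x\le(\ell+1)(1-x)_+ .
\end{equation}
Both are immediate for $x\ge1$. For $x=1-y<1$, they follow from the series $-\log x=\sum_{j\ge1}y^j/j$, which gives $\varphi(x)\le y^2(\frac12-\log x)$ and $-\log x\le y(1-\log x)$.

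Put $\ell=7\log\kappa$. By \eqref{eq:chi} and Lemma \ref{lem:local}, $\|v^{-1}\|=\|\hat H^{1/2}F_{K'}\|^2\le\kappa^7$, so $v\succeq e^{-\ell}I$. Lemma \ref{lem:freq} applied to $K'$ gives
\begin{equation}\label{eq:jensen}
\Phi_K=-\av{\log\det v},\qquad \delta=-\log\det\av v .
\end{equation}
Define
\[
G=(I+\hat MU)^{-1},\qquad \Theta=I-\hat H^{1/2}\hat M\hat H^{1/2},\qquad \psi=\hat H^{-1/2}UG\hat H^{-1/2}.
\]
Then $0\preceq\Theta\prec I$, and $\psi$ is analytic near the disk with $\psi(0)=0$. From $G=I-\hat MUG$ we get $\tilde G:=\hat H^{1/2}G\hat H^{-1/2}=I-(I-\Theta)\psi$. By Lemmas \ref{lem:freq} and \ref{lem:step}, $V_{K'}=G^\dagger(\hat H+U+U^\dagger)G$. Hence $v=(\tilde G+\psi)^\dagger(\tilde G+\psi)-\psi^\dagger\psi$, that is,
\begin{equation}\label{eq:key}
v=I+\Theta\psi+\psi^\dagger\Theta-b,\qquad b:=\psi^\dagger(I-\Theta^2)\psi\succeq0 .
\end{equation}
Since $\av\psi=0$,
\begin{equation}\label{eq:b}
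\av{\Tr b}=\Tr(I-\av v)\le-\log\det\av v=\delta .
\end{equation}

(a) By \eqref{eq:jensen} and \eqref{eq:b}, $\Phi_K=\Tr(I-\av v)+\av{\Tr\varphi(v)}\le\delta+\av{\Tr\varphi(v)}$. Fix a point of the circle and an orthonormal eigenbasis of $v$, with eigenvalues $\lambda_i>0$. Let $d_i$ and $b_i\ge0$ be the diagonal entries of $\Theta\psi+\psi^\dagger\Theta$ and $b$ in this basis, so that $\lambda_i-1=d_i-b_i$. If $\lambda_i\ge1$, then $(\lambda_i-1)^2\le d_i^2$. Otherwise $y=1-\lambda_i\in(0,1)$ satisfies $y^2=yb_i-yd_i\le b_i+(y^2+d_i^2)/2$. In both cases $(\lambda_i-1)^2\le d_i^2+2b_i$, and therefore
\[
\|v-I\|_F^2\le4\|\Theta\psi\|_F^2+2\Tr b\le\left(\frac{4(1-a)}a+2\right)\Tr b\le\frac4a\Tr b .
\]
The middle inequality uses $\Theta^2\preceq(1-a)I$. Taking means proves \eqref{eq:variance}. With \eqref{eq:elem}, we obtain $\Phi_K\le(4\ell+3)\delta/a\le31(\delta/a)\log\kappa$, which is \eqref{eq:contract}.

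(b) Let $\Pi$ be the spectral projection of $\Theta$ for the interval $[0,1/2]$, let $d=\dim\ker\Pi$, and put $\Theta_1=\Theta\Pi$. Then $\Theta_1\preceq I-\Theta^2$ and $d+\Tr\Theta_1\le2\Tr\Theta$. For $\xi$ in the range of $\Pi$, \eqref{eq:key} gives
\[
\xi^\dagger(I-v)\xi=\xi^\dagger b\xi-2\operatorname{Re}(\xi^\dagger\Theta_1\psi\xi)\le\xi^\dagger(b+\Theta_1+\psi^\dagger\Theta_1\psi)\xi\le\xi^\dagger(2b+\Theta_1)\xi .
\]
By the min--max principle, the $(j+d)$-th largest eigenvalue of $I-v$ is at most the $j$-th largest eigenvalue of $2b+\Theta_1\succeq0$. The $d$ largest eigenvalues of $I-v$ are at most $1$. Hence
\[
\Tr\big((I-v)_+\big)\le d+\Tr\Theta_1+2\Tr b\le2\Tr\Theta+2\Tr b .
\]
Now \eqref{eq:elem}, \eqref{eq:jensen}, and \eqref{eq:b} give $\Phi_K\le2(\ell+1)(\Tr\Theta+\delta)$. Since $\Tr\Theta=\Tr(I-MH_K)$ and $2(\ell+1)\le16\log\kappa$, the claim follows. \qed

\subsection{Proofs in Section \ref{sec:rpg}}
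\subsubsection{Proof of Lemma \ref{lem:burn}}
On $\Omega$, the matrix $M=2\eta_1I$ satisfies $\alpha H_K^{-1}\preceq M\preceq H_K^{-1}$. Lemma \ref{lem:step} gives the first assertion, and Lemma \ref{lem:entropy} gives
\begin{equation}\label{eq:phit}
\Phi_{t+1}\le\left(1-\frac\alpha{31\log\kappa}\right)\Phi_t .
\end{equation}
As $\Phi_0\le\kappa$, we can take $t_0\le c\alpha^{-1}\log^2\kappa$. This suffices unless $k=1$ and $\alpha\le1/400$, which we now assume. Write $h_t=\hat H_t\ge1$ and $\delta_t=\Phi_t-\Phi_{t+1}$. Here $\hat M=\alpha$, $\Phi_t=\log h_t$, and Lemma \ref{lem:entropy}(a) applies with $a=\alpha h_t$.

\emph{Step 1: upper bound on the density.}
While $h_t>2$, \eqref{eq:contract} gives $\log(h_t/h_{t+1})\ge\alpha h_t/(45\log\kappa)$, and hence
\[
\frac1{h_{t+1}}\ge\frac1{h_t}+\frac\alpha{45\log\kappa}.
\]
So $h_t\le2$ after at most $\lceil23\alpha^{-1}\log\kappa\rceil$ steps. From then on, \eqref{eq:scalar} gives $|F_{t+1}|^2\ge\alpha+(1-2\alpha)|F_t|^2$. After $\lceil1/\alpha\rceil$ further steps, $|F_t|^2\ge(1-e^{-2})/2\ge1/3$. Thus there is $t_1\le c\alpha^{-1}\log\kappa$ such that $h_t\le2$ and $V_t\le3$, and so $|V_t-h_t|\le2$, for all $t\ge t_1$.

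\emph{Step 2: large values of $U_t$ are rare.}
Put $p=1/(10\sqrt\alpha)\ge2$ and
\[
s_t=\left(\alpha^2|U_t|^2-\frac\alpha2\right)_+\le\frac\alpha2\left(2\alpha|U_t|^2\right)^p .
\]
The projection onto nonnegative Fourier modes has norm $1/\sin(\pi/q)$ on $L^q$ of the circle for $1<q<\infty$ \cite{HV}. This is at most $q$ when $q\ge2$. By Lemma \ref{lem:freq}, $U_t$ is the projection of $V_t-h_t$. Hence, for $t>t_1$,
\[
\av{|U_t|^{2p}}\le(2p)^{2p}\,2^{2p-2}\av{|V_t-h_t|^2}.
\]
Since $h_t$ is the mean of $V_t$, \eqref{eq:variance} gives $\av{|V_t-h_t|^2}\le\av{|V_t-h_{t-1}|^2}\le8\delta_{t-1}/\alpha$. Therefore
\begin{equation}\label{eq:rare}
\av{s_t}\le(32\alpha p^2)^p\delta_{t-1}\le e^{-p}\delta_{t-1}\qquad(t>t_1).
\end{equation}

\emph{Step 3: small values of the density are rare.}
Let $g_t=(\log(|F_t|^2/4))_+$, which is at most $6\log\kappa$ by Lemma \ref{lem:local}. By \eqref{eq:scalar},
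\[
|F_{t+1}|^2\le\left(1-\tfrac34\alpha+\alpha^2|U_t|^2\right)\max\{|F_t|^2,4\},
\]
so $g_{t+1}\le(g_t-\alpha/4)_++s_t$. Let $T=\lceil24\alpha^{-1}\log\kappa\rceil$. Iterating $T$ times gives $g_{t+1}\le\sum_{j=t-T+1}^ts_j$ for $t\ge T$. By \eqref{eq:rare},
\begin{equation}\label{eq:g}
\av{g_{t+1}}\le e^{-p}\Phi_{t-T}\qquad(t\ge t_1+T).
\end{equation}

\emph{Step 4: contraction with a delay.}
For all $x>0$ we have $\varphi(x)\le3(x-1)^2+(\log\frac1{8x})_+$. For $x\ge1/8$ this follows from \eqref{eq:elem}, and for $x<1/8$ from $\varphi(x)\le\varphi(1/8)+\log\frac1{8x}$. Apply it with $x=V_{t+1}/h_t$, for which $1/(8x)\le|F_{t+1}|^2/4$. By \eqref{eq:variance} and \eqref{eq:g}, for $t\ge t_1+T$ we have $\Phi_t\le13\delta_t/\alpha+e^{-p}\Phi_{t-T}$. Equivalently,
\[
\Phi_{t+1}\le\left(1-\frac\alpha{13}\right)\Phi_t+\frac\alpha{13}e^{-p}\Phi_{t-T}.
\]
Fix $j\ge t_1$ and iterate this over $j+T\le t<j+2T$. Since $\Phi_t$ is nonincreasing,
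\[
\Phi_{j+2T}\le\left(\kappa^{-24/13}+e^{-p}\right)\Phi_j\le\exp\left(-\tfrac12\min\{p,\log\kappa\}\right)\Phi_j .
\]
The last inequality uses $\min\{p,\frac{24}{13}\log\kappa\}\ge2$. Hence $\Phi_t\le\kappa^{-52}$ after $\lceil106\max\{1,p^{-1}\log\kappa\}\rceil$ blocks of length $2T$. This gives $t_0\le c\alpha^{-1}(\log\kappa+\sqrt\alpha\log^2\kappa)$. \qed

\subsubsection{Proof of Lemma \ref{lem:gain}}
Put $\theta_1=\max\{1-\alpha,1/2\}$, and note that $\theta_1\ge e^{-2\alpha}$. For $t\ge t_0$, Lemma \ref{lem:local} and \eqref{eq:phit} give
\[
\omega_t\le\kappa^{-8}\left(1-\frac\alpha{31\log\kappa}\right)^{(t-t_0)/4},\qquad\text{so}\qquad 8\alpha\kappa\sum_{t\ge t_0}\omega_t\le\frac{992\log\kappa}{\kappa^7}\le\frac12 .
\]
The matrix $\hat M=2\eta_1H_*$ satisfies $\alpha I\preceq\hat M\preceq\min\{1,\alpha\kappa\}I$. Since $D_{t+1}=(I-\hat M)D_t-\hat M(\hat E_t-D_t)$, Lemma \ref{lem:local} yields
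\[
\|D_{t+1}\|_\circ\le(1-\alpha+4\alpha\kappa\omega_t)\|D_t\|_\circ\le\theta_1e^{8\alpha\kappa\omega_t}\|D_t\|_\circ .
\]
Consequently, for $t\ge t_0$,
\[
\Tr Y_t\le2\|D_t\|_\circ^2\le2e\,\theta_1^{2(t-t_0)}\|D_{t_0}\|_\circ^2\le6\kappa\,\theta_1^{2(t-t_0)}\Tr Y_0 .
\]
The resulting bound on $\Tr Y_t$ also holds for $t<t_0$, because $Y_t\preceq Y_0$. Finally, $\theta_1^{-2t_0}\le e^{4\alpha t_0}$. \qed

\subsubsection{Proof of Lemma \ref{lem:cov}}
Fix $t$, write $\beta=\beta_t$, and let $f(x)=x(1+\beta-\beta x)$. Then $H_t^{1/2}Z_{t+1}H_t^{1/2}=f(H_t^{1/2}Z_tH_t^{1/2})$. The function $f$ is positive on $(0,1/\beta]$, and $f(x)-1=(x-1)(1-\beta x)$. This identity gives
\begin{align}
0\le\frac1{f(x)}-1&\le\frac{1/x-1}{1+\beta}&&\text{for }0<x\le1,\label{eq:f1}\\
0\le f(x)-1&\le\min\left\{\frac{x-1}{1+\beta},\frac{1/\beta-1}2\right\}&&\text{for }1\le x\le1/\beta.\label{eq:f2}
\end{align}
Both schedules satisfy $1/\beta_{t+1}-1\ge(1/\beta_t-1)/2$. So if $0\prec\beta_tZ_t\preceq H_t^{-1}$, then $0\prec\beta_{t+1}Z_{t+1}\preceq H_t^{-1}\preceq H_{t+1}^{-1}$. By induction, $0\prec\beta_tZ_t\preceq H_t^{-1}$ for all $t$.

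In both ranges, $1/f(x)\le1+1/((1+\beta)x)$. Hence $Z_{t+1}^{-1}\preceq H_0+Z_t^{-1}/(1+\beta_0)$. Since $Z_0^{-1}\preceq\nu H_0$ and $1+\nu/(1+\beta_0)\le\nu$, we get $Z_t^{-1}\preceq\nu H_0\preceq\nu\kappa H_t$ for all $t$. The eigenvalues of $Z_tH_t$ thus lie in $[1/(\nu\kappa),\nu]$, and $1+q_t\le\nu\kappa$.

By \eqref{eq:chi}, $H_{t+1}\preceq H_t\preceq(1+\chi_t)H_{t+1}$. Combining this with \eqref{eq:f1} and \eqref{eq:f2} gives $1+q_{t+1}\le(1+\chi_t)(1+q_t/(1+\beta_t))$, which implies the recursion. \qed

\subsubsection{Proof of Lemma \ref{lem:hard}}
\emph{Step 1: a polynomial with large argument.}
Let $J=2^r$ and define the real polynomials
\[
g(z)=\sum_{j=0}^{J-1}\frac{(-1)^jz^{2j+1}}{2j+1},\qquad f(z)=\left(1+\frac{g(z)}{J^2}\right)^{rJ^2}.
\]
Then $f(0)=1$, and $f$ has degree $n=(2J-1)rJ^2\le16^r$. The sum $\sigma(y)=\sum_{l=1}^{2J}\sin(ly)/l$ obeys the classical bound $|\sigma(y)|\le\int_0^\pi\frac{\sin u}u\,du<2$ for all real $y$ \cite{Gronwall}. Since $\operatorname{Re}g(e^{\ii x})=\frac12(\sigma(\frac\pi2+x)+\sigma(\frac\pi2-x))$, we have $|\operatorname{Re}g|\le2$ on the circle. Also $\operatorname{Im}g(\ii)=\sum_{j<J}(2j+1)^{-1}\ge\frac12\log J$.

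On the disk $|g|\le J$, so $f$ has no zero there. The inequality $|\log(1+w)-w|\le|w|^2$ for $|w|\le1/2$ gives $|\log f-rg|\le r$, for the branch with $\log f(0)=0$. Hence
\begin{equation}\label{eq:poly}
e^{-3r}\le|f|\le e^{3r}\ \text{ on the circle},\qquad \arg f(\ii)\ge\frac{\log2}2r^2-r .
\end{equation}

\emph{Step 2: the control problem.}
Fix any $\gamma\in(0,1)$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. Let $\sqrt\gamma A$ be the shift that maps $\mathbf e_j$ to $\mathbf e_{j+1}$ and $\mathbf e_n$ to $0$. Take
\[
\bar B=\mathbf e_1,\qquad Q=\frac I{2n},\qquad R=\frac12,\qquad \mathbb E[x_0x_0^\top]=I,\qquad W=0,\qquad \bar\tau=1 .
\]
Direct substitution gives $K^*=0$, $P_*=\operatorname{diag}(n,\dots,1)/(2n)$, $H_*=1$, and $\|S^*\|=n+1$. Moreover,
\[
F_K(z)=1+\sum_{j=1}^nK_jz^j=\det(I-zA_K).
\]
The gain $\tilde K$ with $F_{\tilde K}=f$ is therefore admissible. By \eqref{eq:parseval} and \eqref{eq:poly}, $\Tr Y_{\tilde K}\le e^{6r}n\|\tilde K\|^2\le ne^{12r}$. Consider any admissible initial gain $K$ with $P_K\preceq P_{\tilde K}$, and take $Z_0=H_K^{-1}$. By \eqref{eq:gapid} and \eqref{eq:constants}, both $\kappa$ and $\Delta$ are then at most $3ne^{12r}\le e^{16r}$.

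\emph{Step 3: the initial gain.}
Starting from $\tilde K$, apply the step of Lemma \ref{lem:step} repeatedly with $M=H_K^{-1}$. We have $\Phi_{\tilde K}\le16r$, and by \eqref{eq:contract} each step multiplies $\Phi$ by at most $1-1/(496r)$. So $H_K\le2$ after $O(r\log r)$ steps. Take one more step and call the result $K^{(0)}$. Then $H_0\le2$, and \eqref{eq:scalar} gives $|F_0|^2\ge1/2$ on the circle.

By Lemmas \ref{lem:freq} and \ref{lem:step}, each of these steps multiplies $F$ by a function with positive real part on the disk. It thus changes $\arg F(\ii)$ by less than $\pi/2$. By \eqref{eq:poly}, $\arg F_0(\ii)\ge\frac{\log2}2r^2-O(r\log r)\ge r^2/4+1$ for large $r$. This proves (a).

For (b), \eqref{eq:gap} and \eqref{eq:normal} give $\|K\|^2\le\Tr Y_K\le e^{-20r}\Delta\le e^{-4r}\le1/(4n)$ when $r\ge2$. Hence $|F_K-1|\le\sqrt n\|K\|\le1/2$ on the disk. \qed

\begin{thebibliography}{99}
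\bibitem{Bhole} A. Bhole, M. Mahmoudi Filabadi, G. Crevecoeur, and T. Lefebvre, \emph{KL-regularized policy iteration for adaptive LQR: Gain updates and probing from one policy improvement}, arXiv:2611.12741, 2026.
\bibitem{BMFM} J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi, \emph{LQR through the lens of first order methods: Discrete-time case}, arXiv:1907.08921, 2019.
\bibitem{Cen} S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi, \emph{Fast global convergence of natural policy gradient methods with entropy regularization}, Oper. Res., 70 (2022), pp. 2563--2578.
\bibitem{CC} S. Cen and Y. Chi, \emph{Global convergence of policy gradient methods in reinforcement learning, games and control}, arXiv:2310.05230, 2023.
\bibitem{FGKM} M. Fazel, R. Ge, S. M. Kakade, and M. Mesbahi, \emph{Global convergence of policy gradient methods for the linear quadratic regulator}, in International Conference on Machine Learning, 2018, pp. 1467--1476.
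\bibitem{Gronwall} T. H. Gronwall, \emph{\"Uber die Gibbssche Erscheinung und die trigonometrischen Summen $\sin x+\frac12\sin2x+\cdots+\frac1n\sin nx$}, Math. Ann., 72 (1912), pp. 228--243.
\bibitem{GLX} X. Guo, X. Li, and R. Xu, \emph{Fast policy learning for linear-quadratic control with entropy regularization}, arXiv:2311.14168, 2023.
\bibitem{Hewer} G. Hewer, \emph{An iterative technique for the computation of the steady state gains for the discrete optimal regulator}, IEEE Trans. Automat. Control, 16 (1971), pp. 382--384.
\bibitem{HV} B. Hollenbeck and I. E. Verbitsky, \emph{Best constants for the Riesz projection}, J. Funct. Anal., 175 (2000), pp. 370--392.
\bibitem{Kakade} S. M. Kakade, \emph{A natural policy gradient}, in Advances in Neural Information Processing Systems 14, 2001.
\bibitem{Kalman} R. E. Kalman, \emph{When is a linear control system optimal?}, J. Basic Eng., 86 (1964), pp. 51--60.
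\bibitem{SK} A. H. Sayed and T. Kailath, \emph{A survey of spectral factorization methods}, Numer. Linear Algebra Appl., 8 (2001), pp. 467--496.
\bibitem{Schulz} G. Schulz, \emph{Iterative Berechnung der reziproken Matrix}, Z. Angew. Math. Mech., 13 (1933), pp. 57--59.
\bibitem{Ulm} S. Ulm, \emph{On iterative methods with successive approximation of the inverse operator} (in Russian), Izv. Akad. Nauk Est. SSR, 16 (1967), pp. 403--411.
\bibitem{Wilson} G. Wilson, \emph{Factorization of the covariance generating function of a pure moving average process}, SIAM J. Numer. Anal., 6 (1969), pp. 1--7.
\bibitem{ZGL} Z. Zhu, R. Gao, and S. Li, \emph{Wasserstein policy gradient for entropy-regularized linear-quadratic control}, arXiv:2608.07433, 2026.
\end{thebibliography}

\end{document}
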